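# Iterated Cut-Generating Functions on Corner Relaxations: An Exact Condition for Sufficiency, and Rational Programs That Need Irrational Cuts

Claude

*Autonomous unpublished manuscript*

**Abstract**

Known results on the sufficiency of cut-generating functions (CGFs) compare their cuts with the convex hull of one relaxation. A cutting plane method applies CGFs repeatedly, each time to the corner relaxation at a basis of the current system. We give a sufficient and necessary condition for finitely many such cuts to yield the mixed integer hull of a bounded, feasible program with at least two integer variables. Infeasible bases and dominated cuts are allowed. We then show that rational cuts do not suffice for rational data. For every real algebraic number $\alpha$, there is a rational mixed integer linear program that can be solved by finitely many such cuts, but only if the field generated by their coefficients contains $\alpha$. More generally, sufficiency over a subfield of $\mathbb R$ can encode the solvability of any bounded rational quadratic system over that field. Hence deciding sufficiency is $\exists\mathbb R$-hard for polytopes given by their vertices, and Hilbert's tenth problem over $\mathbb Q$ reduces to deciding the sufficiency of rational cuts. Along the way we prove that the intermediate simplex problem is $\exists\mathbb R$-complete and can require irrational coordinates. The latter answers a question recorded by Dobbins, Holmsen and Miltzow.

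## 1 Introduction

This paper concerns mixed integer sets of the form

$$P\cap\mathbb L,\qquad \mathbb L:=\mathbb Z^p\times\mathbb R^q,$$

where $P$ is a polytope in $\mathbb R^n$ and $n=p+q$. We ask how the inequalities describing $P_I:=\operatorname{conv}(P\cap\mathbb L)$ can be generated. Throughout, we assume that $P\cap\mathbb L\ne\emptyset$ and $p\ge2$.

The classical method selects a basis of the constraints and discards the other constraints. In terms of the slacks of the basis, what remains is a disjunctive set

$$S(A,\mathbb R^n_+,\mathcal B):=\{s\in\mathbb R^n_+: As\in\mathcal B\},$$

where $\mathcal B$ is a translate of $\mathbb Z^p$. A cut-generating function (CGF) computes a cut for this *corner relaxation* one column at a time.

For rational corners, CGFs generate all nontrivial facets [12, 32]. For a general closed set $\mathcal B$ they can miss cuts [11], although they miss none when $\mathcal B\subseteq\operatorname{cone}(A)$ [15], or when infinite values are permitted [21]. Kılınç-Karzan and Yang [22] gave sufficient conditions and necessary conditions for general $\mathcal B$, and extended the question to inequalities that do not separate the origin. They also showed that an extreme inequality generated by some CGF is generated by a piecewise linear CGF built from its own data. They regard sufficiency as the issue on which the case for studying CGFs rests. All of these results concern a single relaxation, whereas a cutting plane method adds its cuts to the system and moves to a new basis.

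Repeated cutting is well understood for other families. Finitely many rounding cuts give the hull of a pure integer polytope [10]. Split cuts can fail to finish when continuous variables are present [13], and the example of [13] is settled by a cut from two tableau rows [3]. General lattice-free disjunctive cuts and multi-branch split cuts always finish on rational data [19, 16]. The inequalities of finite rank were characterized for splits in [8], and for families of lattice-free disjunctions containing the splits by Del Pia [18].

These disjunctive cuts use all constraints at once. Split cuts can always be recovered from bases [2], but more general disjunctive cuts cannot [17, 6]. Procedures that depend on a basis can also lack the hereditary property behind the usual inductions on faces [14]. The results above therefore leave open two questions:

(i) For which polytopes do finitely many CGF cuts from corner relaxations yield $P_I$?

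(ii) If the data are rational and finitely many such cuts yield $P_I$, can the cuts be taken rational?

Theorem 4.2 answers the first question. Suppose that a face of $P_I$ can be pushed out of $P_I$, while staying in $P$, by changing only continuous variables. Then its relative interior must lie in a lattice-free cylinder over an open simplex, parallel to the direction of the push. This condition is sufficient and necessary, over any subfield of $\mathbb R$ that contains the data. It stays the same if we allow aggregated constraints in the bases and arbitrary valid inequalities of the corners. Thus the relaxed CGFs of [21] and the additional inequalities of [22] do not enlarge the class of polytopes whose hull is reached.

Our main result, Theorem 5.1, answers the second question in the negative. From any system of rational quadratic equations in a box, we construct a rational polytope whose hull is reached by cuts over a field $\mathbb F\subseteq\mathbb R$ exactly when the system has a solution over $\mathbb F$. For instance, some rational programs can be solved by cuts over $\mathbb Q(\sqrt2)$ and by no finite sequence of rational corner cuts. No single rational corner shows this behavior, because its mixed integer hull is a rational polyhedron. The irrational cuts are needed as members of later bases.

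The construction passes through the intermediate simplex problem, which asks whether a full-dimensional simplex fits between two nested polytopes. Vavasis [30] proved that this problem is NP-hard, and that it is equivalent to deciding whether the nonnegative rank of a matrix equals its rank. Irrationality and universality are known for nonnegative factorizations of larger inner dimension [9, 29] and for nested polytopes with more vertices [20]. For simplices, Shitov [28] showed dependence on the field using polytopes defined over an extension of $\mathbb Q$. Whether rational instances can require irrational simplices is listed as open in [20], and Proposition 5.2 settles this. Irrational coefficients are also known to reduce the size of integer programming relaxations [4], which is a different effect.

Our results have the following limits. The derivations we construct may use infeasible bases and dominated cuts, and we do not bound their length. The hardness result is for polytopes given by their vertices. The instances that need irrational cuts have many variables.

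Section 2 fixes the notation and the rules for deriving cuts. Sections 3 and 4 prove that our condition is sufficient and necessary, respectively. Section 5 treats rational cuts.

## 2 Notation and Preliminaries

We write $\operatorname{int}$, $\operatorname{ri}$ and $\operatorname{aff}$ for interior, relative interior and affine hull. The dual of a cone $K$ is $K^*$, the unit vectors are $e_i$, and $\mathbf 1$ is the vector of ones. Let $\pi:\mathbb R^n\to\mathbb R^p$ be the projection onto the integer variables. A set is *free* if it is disjoint from $\mathbb L$, or equivalently, if its image under $\pi$ contains no integer point.

We fix a subfield $\mathbb F\subseteq\mathbb R$ and let $\mathcal A$ be the set of affine functions on $\mathbb R^n$ with coefficients in $\mathbb F$. The polytope is given as $P=\{x:a_i(x)\ge0\ \forall i\}$ by finitely many nonconstant $a_i\in\mathcal A$. Then $P_I$ is a polytope with vertices in $\mathbb F^n$. Linear programming duality holds over $\mathbb F$.

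We need the following consequence of the description of maximal lattice-free convex sets.

**Theorem 2.1** ([23, 7]). *Every nonempty open convex subset of $\mathbb R^p$ without integer points lies in the interior of a polyhedron that is the sum of a polytope and a linear subspace and has no integer point in its interior.*

### 2.1 Corners and Derivations

A *basis* is a list $s=(s_1,\dots,s_n)$ of affine functions with linearly independent gradients. Its *apex* $f$ is their common zero, and its *corner* is $Q(s):=\{x:s(x)\ge0\}$. Define vectors $r^j$ by the identity $x=f+\sum_j s_j(x)r^j$. Put $A_j:=\pi(r^j)$ and $\mathcal B:=\mathbb Z^p-\pi(f)$. Then $s$ maps $Q(s)\cap\mathbb L$ onto $S(A,\mathbb R^n_+,\mathcal B)$.

Suppose $f\notin\mathbb L$. A *CGF* for $\mathcal B$ is a function $\psi:\mathbb R^p\to\mathbb R$ such that $\sum_j\psi(A'_j)s'_j\ge1$ holds on $S(A',\mathbb R^{n'}_+,\mathcal B)$ for all $n'$ and $A'$. As in [11, 22], we count an inequality as generated if it is equal to or dominated by the cut of a CGF. Thus $\theta^\top s\ge1$ is a *CGF cut* from $s$ if, for some CGF $\psi$, we have $\theta_j\ge\psi(A_j)$ for all $j$.

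**Definition 2.1.** Consider a finite sequence in $\mathcal A$ that starts with the functions $a_i$. Each member $c$ stands for the inequality $c\ge0$.

- The sequence is a *tableau derivation over $\mathbb F$* if each further member is $\theta^\top s-1$, where $\theta^\top s\ge1$ is a CGF cut from a basis $s$ of earlier members.
- It is a *corner derivation over $\mathbb F$* if each further member is nonnegative on $Q(s)\cap\mathbb L$, for some basis $s\in\mathcal A^n$ whose corner contains the polytope defined by the earlier members.

A derivation is *complete* if its members define $P_I$.

Every tableau derivation is a corner derivation. Corner derivations may also aggregate constraints and use valid inequalities with any right hand side.

Let $\mathcal D\subseteq\mathcal A$ consist of the positive multiples of members of tableau derivations over $\mathbb F$. Its elements are nonconstant, because $P\cap\mathbb L\neq\emptyset$. The only cuts we construct are the intersection cuts of Balas [5], in the following form.

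**Lemma 2.2.** *Let $s_1,\dots,s_k\in\mathcal D$ have independent gradients, and let $\theta\in\mathbb F^k$ and $\delta\in\mathbb F$ satisfy $\theta\ge0$ and $\delta>0$. If $\{x:s(x)\ge0,\ \theta^\top s(x)<\delta\}$ lies in a free open convex set $\Delta$, then $\theta^\top s-\delta\in\mathcal D$.*

*Proof.* After rescaling and concatenating derivations, we may assume that $\delta=1$ and that the $s_j$ belong to one derivation. Since $P$ is bounded, some of the $a_i$ complete them to a basis. Give these the coefficient $\theta_j=0$.

The apex $f$ lies in $\Delta$. The gauge $\psi$ of $\pi(\Delta)-\pi(f)$ is finite, sublinear, and at least $1$ on $\mathcal B$, so it is a CGF. We have $f+\lambda r^j\in\Delta$ whenever $\lambda\ge0$ and $\lambda\theta_j<1$. Hence $\psi(A_j)\le\theta_j$. ∎

### 2.2 Critical Pairs and Free Simplices

**Definition 2.2.** A *free simplex over $\mathbb F$* is a free set $\{x:\ell_1(x)>0,\dots,\ell_k(x)>0\}$, where $\ell_1,\dots,\ell_k\in\mathcal A$ are linearly independent as functions and $\sum_i\ell_i=1$.

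Geometrically, this is the sum of a relatively open simplex and a complementary linear subspace. Open splits are the simplest examples.

**Definition 2.3.** A *critical pair* $(G,w)$ consists of a nonempty face $G$ of $P_I$, possibly $P_I$ itself, and a vector $w\in\mathbb F^n$ with $\pi(w)=0$, such that $g+\varepsilon w\in P\setminus P_I$ for some $g\in\operatorname{ri}G$ and all small $\varepsilon>0$.

We say that $P$ satisfies the *simplex condition over $\mathbb F$* if, for every critical pair $(G,w)$, the set $\operatorname{ri}G+\mathbb Rw$ lies in a free simplex over $\mathbb F$.

## 3 A Sufficient Condition for the Sufficiency of Iterated CGFs

An inequality can enter a basis of a tableau derivation only if it is itself a member. Being implied by other members is not enough. We first show that every strictly valid inequality can be made a member. The last step of the proof adapts the convergence argument for split cuts [26, 19].

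**Lemma 3.1.** *Suppose $P\ne P_I$. Then every nonconstant $\ell\in\mathcal A$ that is positive on $P_I$ belongs to $\mathcal D$.*

*Proof.* Let $O$ be the interior of $\mathcal D$ in $\mathcal A$, and let $C$ be the closure of $O$ among all real affine functions.

*Step 1: $O$ is nonempty.* Let $s\in\mathcal D^n$ be a basis, and let $\theta>0$ and $\delta>0$ be over $\mathbb F$. Suppose that the compact simplex $\{s\ge0,\ \theta^\top s\le\delta\}$ lies in a free open ball. This persists under small changes of $(\theta,\delta)$, and these are coordinates on $\mathcal A$. So Lemma 2.2 gives $\theta^\top s-\delta\in O$. For small $\delta$, this applies at any vertex of $P$ outside $\mathbb L$.

*Step 2: sums.* Call $a,b\in\mathcal A$ *transversal* if they have independent gradients and a common zero $f\in\mathbb F^n\setminus\mathbb L$. We claim that $a+b\in O$ whenever $a\in O$ and $b\in\mathcal D$ are transversal.

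Choose $s_1,\dots,s_{n-1}\in O$ near $a/(n-1)$ that vanish at $f$, sum to $a$, and form a basis with $b$. For small rational $\delta>0$ we have $s_j+\delta\in O$. The simplex

$$\Big\{s_j+\delta\ge0\ \forall j,\quad b\ge0,\quad \sum_j(s_j+\delta)+b\le(n-1)\delta\Big\}$$

shrinks to $f$ as $\delta\to0$. Step 1 now gives $a+b\in O$.

Since $p\ge2$, the closed set $\mathbb L$ is nowhere dense in every hyperplane. Hence, for each nonconstant $b\in\mathcal A$, the functions transversal to $b$ are dense in $\mathcal A$. It follows that $C+\mathcal D\subseteq C$. So $C$ is a closed convex cone containing $\mathcal D$.

Now let $\ell\in\mathcal A\cap\operatorname{int}C$ be nonconstant. Near $\ell/2$, both $O$ and $\ell-O$ are open and dense in $\mathcal A$. Their intersection therefore contains a function $a$ transversal to $\ell$. Then $a$ and $\ell-a$ are transversal, so $\ell\in O$.

*Step 3: the limit set.* Let $K:=\{x:c(x)\ge0\ \forall c\in C\}$, so that $P_I\subseteq K\subseteq P$. The cone $C$ contains the constant $1$. Indeed, take a linear function $h$ that is nonconstant on $P$. Both $h-\min_Ph$ and $\max_Ph-h$ are nonnegative combinations of the $a_i$, and their sum is a positive constant.

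By compactness and Farkas' lemma, every affine function that is positive on $K$ lies in $C$. Positivity on $K$ is an open condition, so the function lies in $\operatorname{int}C$. By Step 2, it remains to show that $K=P_I$.

Otherwise $K$ has an extreme point $v\notin\mathbb L$. Choose $h=x_i-\lfloor v_i\rfloor$ with $i\le p$ and $0<h(v)<1$. The convex hull of the compact set $K\setminus\{0<h<1\}$ misses $v$. So some $t\in\mathcal A$ is negative on that set and positive at $v$. After a perturbation, $t$ and $h$ have independent gradients.

The image of $K$ under $(h,t)$ misses the quadrants $\{h\le0,\ t\ge0\}$ and $\{h\ge1,\ t\ge0\}$. Strict separation gives rational $\beta_1,\beta_2>0$ such that

$$s_1:=h-\beta_1t\qquad\text{and}\qquad s_2:=1-h-\beta_2t$$

are positive on $K$. These functions have independent gradients and lie in $\mathcal D$. Moreover, $s_1+s_2-1=-(\beta_1+\beta_2)t$ and $\{s\ge0,\ t>0\}\subseteq\{0<h<1\}$. Lemma 2.2 gives $-t\in\mathcal D\subseteq C$, which contradicts $t(v)>0$. ∎

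For inequalities that touch $P_I$, we use an induction on faces in the spirit of [19, 18].

**Proposition 3.2.** *If $P$ satisfies the simplex condition over $\mathbb F$, then it has a complete tableau derivation over $\mathbb F$.*

*Proof.* Let $t\in\mathcal A$ be nonpositive on $P_I$ and positive somewhere on $P$. It suffices to show that $-t\in\mathcal D$. We use induction on the dimension of $G:=P_I\cap\{t=0\}$. Lemma 3.1 covers $G=\emptyset$. For $G\ne\emptyset$, put $E:=\operatorname{aff}G+\ker\pi$.

*Case 1: $t(\bar x)>0$ for some $\bar x\in P\cap E$.* We may take $\bar x=g'+w$, with $g'\in\operatorname{aff}G$ and $w\in\ker\pi$ both in $\mathbb F^n$. Then $t$ increases strictly along $w$. For $g\in\operatorname{ri}G$ and small $\varepsilon>0$, the point $g+\varepsilon w$ is a convex combination of $\bar x$ and $(g-\varepsilon g')/(1-\varepsilon)\in G$. Hence $(G,w)$ is critical.

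Let $\Delta=\{\ell_1>0,\dots,\ell_k>0\}$ be a free simplex over $\mathbb F$ containing $\operatorname{ri}G+\mathbb Rw$. The $\ell_i$ are constant along $w$, so $t,\ell_1,\dots,\ell_k$ are linearly independent.

For a large integer $M$, each $s_i:=\ell_i-Mt$ is negative at $\bar x$ and positive at all vertices of $P_I$ outside $G$. It is therefore nonnegative on $P_I$, and its zeros in $P_I$ form the proper face $G\cap\{\ell_i=0\}$ of $G$. By induction, $s_i\in\mathcal D$. We also have

$$\sum_i s_i-1=-kMt.$$

So the span of $1,s_1,\dots,s_k$ contains $t$ and all $\ell_i$, which shows that the $s_i$ have independent gradients. Since $\{s\ge0,\ t>0\}\subseteq\Delta$, Lemma 2.2 gives $-t\in\mathcal D$.

*Case 2: $t\le0$ on $P\cap E$.* The polytope $\pi(G)$ has integer vertices. Hence $E=\{h_1=\dots=h_d=0\}$, where the $h_i$ are affine functions of $\pi(x)$ with integer coefficients and independent gradients. The maximum of $t$ on $P\cap E$ is $0$, so duality gives

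$$t=\nu^\top h-\sum_{j\in J}\theta_ja_j,\qquad\theta_j>0,$$

with coefficients in $\mathbb F$. All functions in this identity vanish on $G$. If we choose $J$ minimal, the $a_j$ with $j\in J$ and the $h_i$ together have independent gradients. Also $\nu\ne0$, because $t$ is positive somewhere on $P$.

Choose a basis $g_1,\dots,g_d\in\mathcal A$ of the span of the $h_i$ such that $\sum_ig_i=\nu^\top h$. For small rational $\varepsilon>0$, the open convex set

$$\Delta:=\Big\{g_i<\varepsilon\ \forall i,\quad\sum_ig_i>0\Big\}$$

is free, since $0<\|h\|_\infty<1$ on it. For a large integer $M$, the functions $s_i:=\varepsilon-g_i-Mt$ are nonconstant and positive on $P_I$. They lie in $\mathcal D$ by Lemma 3.1, and

$$\sum_is_i+\sum_{j\in J}\theta_ja_j-d\varepsilon=-(dM+1)t.$$

The span of $1$, the $s_i$ and the $a_j$ with $j\in J$ contains $t$, and hence all $g_i$. So these $s_i$ and $a_j$ have independent gradients. A point where they are all nonnegative and $t>0$ lies in $\Delta$. Lemma 2.2 again gives $-t\in\mathcal D$. ∎

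## 4 Necessity of the Condition

We now prove the converse, even for corner derivations. As in [13], we follow points that lie just outside a face of $P_I$, and we examine the first cut that removes all of them.

**Proposition 4.1.** *If $P$ has a complete corner derivation over $\mathbb F$, then it satisfies the simplex condition over $\mathbb F$.*

*Proof.* Let $(G,w)$ be critical, with $g$ as in Definition 2.3. Let $-t$ be the first member after whose addition no point $g+\varepsilon w$ with $\varepsilon>0$ remains. Let $s$ be the basis used for it. Then:

- $Q(s)$ contains $G$ and the points $g+\varepsilon w$ for small $\varepsilon>0$;
- $t$ vanishes at $g$, hence on $G$, and increases strictly along $w$;
- $Q(s)\cap\{t>0\}$ is free.

*Step 1: a free polyhedron.* After an affine unimodular change of the integer variables, we have

$$E:=\operatorname{aff}G+\ker\pi=\{x_1=\dots=x_d=0\}.$$

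Let $J$ index the functions $s_j$ that vanish on $G$, and let $I$ index the others. For $j\in J$, the function $s_j$ is nondecreasing along $w$. Put

$$E_0:=E\cap\{t=0\},\qquad E_1:=E_0\cap\{s_j=0\ \forall j\in J\}\supseteq G.$$

The set $\{x\in E_1:s_i(x)>0\ \forall i\in I\}$ is free. Indeed, for $x$ in this set and small $\varepsilon>0$, the point $x+\varepsilon w$ lies in $Q(s)\cap\{t>0\}$ and has the same image under $\pi$.

Define an affine retraction $\rho:\mathbb R^n\to E_1$ over $\mathbb F$ as follows. First set $x_1,\dots,x_d$ to zero. Then project $E$ onto $E_1$ along a subspace of $\ker\pi$ that contains $w$. This is possible because $E=E_1+\ker\pi$ and $w$ is not parallel to $E_1$. We have $\rho(\mathbb L)\subseteq\mathbb L$. With $m_i:=s_i\circ\rho$, the open polyhedron $\Delta_0:=\{m_i>0\ \forall i\in I\}$ is therefore free, and it contains $\operatorname{ri}G+\mathbb Rw$.

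*Step 2: normalization.* Let $R$ be the recession cone of the closure of $\Delta_0$. By Theorem 2.1, $\Delta_0-R$ is free. Let $I_0\subseteq I$ index the $m_i$ that are constant along all directions in $R$. Choose $\bar r\in R$ along which all the other $m_i$ increase strictly. Then

$$\Delta_1:=\{m_i>0\ \forall i\in I_0\}\subseteq\Delta_0-\mathbb R_+\bar r.$$

So $\Delta_1$ is free, and in particular $I_0\ne\emptyset$.

Suppose that all $m_i$ with $i\in I_0$ are nondecreasing along some direction. Adding a large multiple of $\bar r$ moves that direction into $R$, so they are constant along it. By Stiemke's lemma, a combination of them with positive coefficients in $\mathbb F$ is constant. The constant is positive because $\Delta_1\neq\emptyset$. Rescale the $m_i$ so that $\sum_{i\in I_0}m_i=1$.

*Step 3: counting relations.* An affine function on $E_0$ that vanishes on $E_1$ is a linear combination of the $s_j$ with $j\in J$. This has two consequences.

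First, Step 2 shows that the restrictions of $s_1,\dots,s_n$ to $E_0$ span the constants. They therefore span all affine functions on $E_0$. Since $\dim E_0=n-d-1$, their linear relations form a space of dimension $d$.

Second, every linear relation among the $m_i$, $i\in I_0$, extends to one of these relations by adding terms indexed by $J$. So the relations among these $m_i$ form a space of dimension $e\le d$.

*Step 4: removing the relations.* The values of $m:=(m_i)_{i\in I_0}$ span a subspace of $\mathbb R^{I_0}$ of codimension $e$. This subspace contains a vector with coordinate sum $1$. Hence it has a complement with a basis $\gamma^1,\dots,\gamma^e\in\mathbb F^{I_0}$ of vectors with coordinate sum $0$. For a large integer $M$, put

$$\ell(x):=m(x)+M\sum_{l=1}^e x_l\gamma^l.$$

Since $m$ does not depend on $x_1,\dots,x_d$, the values of $\ell$ span $\mathbb R^{I_0}$. So the $\ell_i$ are linearly independent. They sum to $1$, and they agree with the $m_i$ on $E\supseteq\operatorname{ri}G+\mathbb Rw$.

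If $\ell(x)>0$, then $\ell(x)$ lies in the standard simplex. For $l\le e$, the number $Mx_l$ is a linear function of $\ell(x)$, and this function does not depend on $M$. For large $M$ we get $|x_l|<1$. A point $x\in\mathbb L$ with $\ell(x)>0$ would thus satisfy $m(x)=\ell(x)>0$, contrary to Step 2. So $\{\ell>0\}$ is the required free simplex. ∎

Propositions 3.2 and 4.1 together answer our first question.

**Theorem 4.2.** *Let $p\ge2$, and let $P$ be a polytope defined over a subfield $\mathbb F\subseteq\mathbb R$ with $P\cap\mathbb L\ne\emptyset$. The following are equivalent:*

*(i) $P$ has a complete tableau derivation over $\mathbb F$;*

*(ii) $P$ has a complete corner derivation over $\mathbb F$;*

*(iii) $P$ satisfies the simplex condition over $\mathbb F$.*

In three familiar settings the condition always holds, so the field of the data suffices.

**Corollary 4.3.** *Under the assumptions of Theorem 4.2, a complete tableau derivation over $\mathbb F$ exists if $q=0$, if $\pi(P)\subseteq[0,1]^p$, or if $p=2$.*

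*Proof.* If $q=0$, there are no critical pairs. Otherwise let $(G,w)$ be critical. All points of $\operatorname{ri}G$ have the same feasible directions in $P$, and the same in $P_I$. Hence $\operatorname{ri}G$ is free, and the integral polytope $\pi(G)$ has no integer point in its relative interior.

In the binary case, some coordinate is then strictly between $0$ and $1$ on $\operatorname{ri}\pi(G)$. If $p=2$, then $\operatorname{ri}\pi(G)$ lies in an open split, or $\pi(G)$ is unimodularly equivalent to $\operatorname{conv}\{0,2e_1,2e_2\}$ [27]. In each case, the preimage under $\pi$ of the open split or triangle is a rational free simplex. ∎

**Example 4.1.** Let $p=3$ and $q=1$, and consider

$$P=\{(x,y): y\ge0,\quad |2x_1-x_3|+|2x_2-x_3|+y\le2x_3,\quad x_3+y\le2\}.$$

Then $P_I=T\times\{0\}$, where $T$ is the pyramid with apex $0$ and base vertices $(1\pm2,1,2)$ and $(1,1\pm2,2)$. The face $P_I$ and the direction of $y$ form a critical pair.

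The five facets of $T$ contain the points of $\{0,1\}^2\times\{1\}$ and the point $(1,1,2)$ in their relative interiors. So no free open convex set properly contains $\operatorname{int}T\times\mathbb R$. Since $T$ is not a simplex, the condition fails over every field. ◊

## 5 Insufficiency of Rational Cuts

A *quadratic system* $\Phi$ consists of finitely many equations $\sum_{i,j=0}^\nu Q_{ij}x_ix_j=0$ with rational coefficients, where $x_0:=1$, together with rational bounds that confine $(x_1,\dots,x_\nu)$ to a box in $[-1,1]^\nu$.

**Theorem 5.1.** *From a quadratic system $\Phi$, one can compute in polynomial time integers $p\ge2$ and $q\geq 1$ and a finite set of rational points whose convex hull $P$ has the following properties. For one continuous variable $y$, we have $P_I=P\cap\{y\le0\}\ne\emptyset$. For every subfield $\mathbb F\subseteq\mathbb R$, the following are equivalent:*

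*(i) $\Phi$ has a solution in $\mathbb F^\nu$;*

*(ii) $P$ has a complete tableau derivation over $\mathbb F$;*

*(iii) $P$ has a complete corner derivation over $\mathbb F$.*

Any rational inequality description of $P$ may be used in (ii) and (iii). The theorem follows from Theorem 4.2 and the two reductions below, Propositions 5.2 and 5.3.

### 5.1 Nested Simplicial Cones

For cones $U,W\subseteq\mathbb R^r$, an *intermediate cone over $\mathbb F$* is a cone $Z\mathbb R^r_+$ with $Z\in\mathbb F^{r\times r}$ invertible and $U\subseteq Z\mathbb R^r_+\subseteq W$. Equivalently, the columns of $Z$ lie in $W$ and the rows of $Z^{-1}$ lie in $U^*$.

As in [28], we place both cones close to the intended solution. As in [20], we encode equations by conditions within the rows and columns of an array. Here a summation identity forces $Z$ to be triangular, and matrix inversion then supplies the multiplications.

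**Proposition 5.2.** *From $\Phi$, one can compute in polynomial time rational, pointed, full-dimensional cones $U\subseteq W$, with $U$ given by generators and $W$ by inequalities, such that for every subfield $\mathbb F\subseteq\mathbb R$, an intermediate cone over $\mathbb F$ exists if and only if $\Phi$ has a solution in $\mathbb F^\nu$.*

*Proof.* Put $r:=2(\nu+1)^2+4$, $\eta:=1/(25r)$ and $\varepsilon:=\eta/r^2$.

*Step 1: encoding $\Phi$ in a triangular matrix.* Consider unit lower triangular matrices $N$ of order $r-2$. The indices are, in order, one index $\circ$, the indices $(i,j)$, the indices $(i,j)'$, and one index $*$, where $0\le i,j\le\nu$. We impose the following conditions on the off-diagonal entries of the columns.

- Column $\circ$ has entries $a_{ij}$ in rows $(i,j)$, entries $b_{ij}$ in rows $(i,j)'$, and $0$ in row $*$. They satisfy $a_{ij}=a_{i0}$, $a_{00}=\varepsilon$ and $b_{ij}=b_{ji}$. The vector $(a_{i0}/\varepsilon)_{i\ge1}$ lies in the box of $\Phi$, and $\sum Q_{ij}b_{ij}=0$ for every equation of $\Phi$.
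- Column $(i,j)$ has the same entry $c_{ij}$ in rows $(i,j)'$ and $*$, and zeros elsewhere.
- The other columns have only zeros off the diagonal.

Then $(N-I)^3=0$. Row $*$ of $N^{-1}$ has the entry $-c_{ij}$ in column $(i,j)$. Row $(i,j)'$ of $N^{-1}$ has the entry $a_{ij}c_{ij}-b_{ij}$ in column $\circ$. We impose two further conditions.

- Row $*$ of $N^{-1}$ satisfies $c_{ij}=c_{0j}$ and $c_{00}=\varepsilon$.
- Row $(i,j)'$ of $N^{-1}$ has a zero in column $\circ$.

Each condition is affine in one column of $N$ or in one row of $N^{-1}$. Together they give

$$a_{ij}=\varepsilon x_i,\qquad c_{ij}=\varepsilon x'_j,\qquad b_{ij}=\varepsilon^2x_ix'_j,\qquad x_0=x'_0=1.$$

The equation $b_{0j}=b_{j0}$ forces $x'=x$. So the matrices satisfying all conditions correspond exactly to the solutions $x$ of $\Phi$. For these matrices, all off-diagonal entries of $N$ and $N^{-1}$ have absolute value at most $\varepsilon$.

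Add a new first index and a new last index. There is a unique unit lower triangular matrix $V(x)$ of order $r$ with central block $N$ and all row and column sums equal to $1$. The first column fixes the central row sums, the last row fixes the column sums, and the last row sum then follows. The inverse $V(x)^{-1}$ arises from $N^{-1}$ in the same way. The off-diagonal entries of both matrices have absolute value at most $r^2\varepsilon=\eta$.

*Step 2: the cones.* Write $\bar v:=\mathbf 1^\top v$. On vectors with $\bar v=1$, the conditions of Step 1 can be written as homogeneous inequalities $\varphi^\top v\ge0$. Number the indices $1,\dots,r$, and let $W$ be the set of $v\in\mathbb R^r$ with

$$\begin{aligned}
&-\eta\bar v\le v_j\le\bar v &&\text{for all } j,\\
&|v_j|\le2(\bar v-v_i) &&\text{for all } j<i,\\
&\varphi^\top v+2\|\varphi\|_1(\bar v-v_i)\ge0 &&\text{for every condition }\varphi\text{ on column } i.
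\end{aligned}$$

Define $W'$ in the same way, with $j>i$ in the second line and the row conditions in the third. In both cones, $\bar v>0$ unless $v=0$, so both are pointed. Put $U:=(W')^*$. This cone is full-dimensional, and it is generated by the coefficient vectors of the inequalities of $W'$.

If $x$ solves $\Phi$, then each column $v$ of $V(x)$ lies in $W$. Indeed, the inequalities with index $i$ hold for column $i$ by construction. For any other column, they hold because $2(1-v_i)\ge1\ge\|v\|_\infty$. Similarly, the rows of $V(x)^{-1}$ lie in $W'$. So $V(x)\mathbb R^r_+$ is an intermediate cone, defined over any field containing the entries of $x$.

*Step 3: an inequality.* Let $v\in W$ and $\ell\in W'$ satisfy $\bar v=\bar\ell=1$. We claim that

$$\ell^\top v\le1,\quad\text{with equality if and only if } v_i=\ell_i=1\text{ for some } i. \tag{1}$$

If $v_i=\ell_i=1$, then $v_j=0$ for $j<i$ and $\ell_j=0$ for $j>i$. Hence $\ell^\top v=1$.

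Conversely, suppose $\ell^\top v\ge1$, and let $\kappa:=r\eta=1/25$. Both vectors have $1$-norm at most $1+2\kappa$ and $\infty$-norm at most $1$. So $\ell_i\ge1-2\kappa$ for some $i$, and $\sum_{j\ne i}|\ell_j|\le4\kappa$. It follows that $v_i\ge1-4\kappa$ and $\sum_{j\ne i}|v_j|\le6\kappa$. Splitting the inner product at $i$ gives

$$\begin{aligned}
1\le\ell^\top v&\le\tfrac12(\ell_i+v_i)+8\kappa(1-v_i)+12\kappa(1-\ell_i)\\
&=1-(\tfrac12-8\kappa)(1-v_i)-(\tfrac12-12\kappa)(1-\ell_i).
\end{aligned}$$

Since $12\kappa<\frac12$, we obtain $v_i=\ell_i=1$. This proves (1).

*Step 4: there are no other intermediate cones.* Let $Z\mathbb R^r_+$ be an intermediate cone over $\mathbb F$. Scale the columns $v^k$ of $Z$ to have sum $1$. Write row $k$ of $Z^{-1}$ as $\tau_k\ell^k$, where $\tau_k>0$ and $\ell^k\in W'$ has sum $1$.

From $\mathbf 1^\top Z^{-1}=\mathbf 1^\top$ we get $\sum_k\tau_k=r$. From $\tau_k(\ell^k)^\top v^k=1$ and (1) we get $\tau_k\ge1$. Hence every $\tau_k$ equals $1$, and (1) provides an index $i(k)$ at which both $v^k$ and $\ell^k$ equal $1$. These indices are distinct. Otherwise (1) would give $(\ell^k)^\top v^{k'}=1$ for some $k\ne k'$.

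After reordering its columns, $Z$ is therefore unit lower triangular. Its columns and the rows of its inverse satisfy the conditions of Step 1. So $Z=V(x)$ for a solution $x\in\mathbb F^\nu$.

Finally, we test whether $U\subseteq W$. If so, both cones are pointed and full-dimensional. If not, $\Phi$ has no real solution, and we replace both cones by the cone over a square. ∎

### 5.2 From Nested Cones to Mixed Integer Programs

In the simplex condition, the only outer restriction is that the simplex avoid $\mathbb L$. We now arrange for the lattice to impose the inequalities of $W$.

**Proposition 5.3.** *From cones $U\subseteq W$ as in Proposition 5.2, one can compute in polynomial time $p\ge2$, $q\geq1$ and finitely many rational points whose convex hull $P$ satisfies $P_I=P\cap\{y\le0\}\ne\emptyset$ for a continuous variable $y$, such that for every subfield $\mathbb F\subseteq\mathbb R$:*

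*(i) if an intermediate cone over $\mathbb F$ exists, then $P$ has a complete corner derivation over $\mathbb F$;*

*(ii) if $P$ satisfies the simplex condition over $\mathbb F$, then an intermediate cone over $\mathbb F$ exists.*

*Proof.* Write $W=\{u\in\mathbb R^r:\lambda_j(u)\ge0,\ j=1,\dots,k\}$ with nonzero linear forms $\lambda_j$.

*Step 1: a cone with prescribed facets.* Let $K:=U\times\mathbb R^{3k}_+$, with points $z=(u,b,c,d)$. Its generators are those of $U$ and $3k$ unit vectors. Put $m:=4k$, and let $\mu=(\mu_1,\dots,\mu_m)$ list the forms

$$\lambda_j+b_j,\qquad\lambda_j+c_j,\qquad b_j+d_j,\qquad c_j+d_j\qquad(j=1,\dots,k). \tag{2}$$

We have $\mu\ge0$ on $K$, and $\mu$ vanishes on $K$ only at $0$. In each block of (2), the first and last forms have the same sum as the middle two. So the range $X$ of $\mu$ has dimension $3k$, and the images of the $3k$ unit vectors form a basis of $X$.

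Each of the $m$ coordinates defines a facet of $\mu(K)$. The first two forms in (2) each vanish on all but one of the unit vectors. The last two each vanish on all but two of them. They also vanish on $(u,0,0,0)$, and when $\lambda_j(u)>0$, the image of this point is independent of the images of those unit vectors, as block $j$ shows.

Let $\xi^i$ be the sum of the images of the generators of $K$ on which $\mu_i$ vanishes, scaled to have coordinate sum $1/4$. It lies in the relative interior of the $i$-th facet.

*Step 2: a lattice.* In $X\times\mathbb R^m$, the points

$$\beta^i:=\Big(\xi^i,\ \tfrac12e_i+\tfrac1{4m}\mathbf 1\Big),\qquad i=1,\dots,m,$$

are linearly independent and have coordinate sum $1$. Complete them to a basis by rational vectors $\gamma^1,\dots,\gamma^{3k}$ of coordinate sum $0$ and length at least $2$, orthogonal to each other and to all $\beta^i-\beta^1$. Let $\Lambda$ be the lattice with this basis.

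The only nonnegative points of $\Lambda$ with coordinate sum $1$ are the $\beta^i$. Indeed, such a point is within distance $\sqrt2$ of $\beta^1$, so it involves no $\gamma^l$. It thus equals $\sum_i\kappa_i\beta^i$ with integers $\kappa_i$ summing to $1$. Its last $m$ coordinates are $\kappa_i/2+1/(4m)$, which forces $\kappa\ge0$.

Put $\Pi(z,\sigma):=(\mu(z),\sigma)$ for $\sigma\in\mathbb R^m$. Scale each generator $g$ of $K\times\mathbb R^m_+$ so that $\mathbf 1^\top\Pi(g)=1$. Choose an integer $D\ge2$ with $D\,\Pi(g)\in\Lambda$ for all these generators.

*Step 3: the polytope.* We clear the denominator $D$ with a simplex that has one interior lattice point, a device familiar from [31]. Let $e:=\lceil\log_2D\rceil$. Let $\omega_1,\dots,\omega_h$ be the powers of two in the binary expansion of $D-1$, followed by $D,2D,\dots,2^{e-1}D$. Then

$$\Omega:=1+\sum_l\omega_l=2^eD$$

is divisible by $D$ and by every $\omega_l$. Define

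$$\mathcal K:=K\times\mathbb R^m_+\times\mathbb R^h_+,\qquad H:=\{(z,\sigma,\zeta):\mathbf 1^\top\Pi(z,\sigma)+\omega^\top\zeta=\Omega\},\qquad T:=\mathcal K\cap H.$$

As integer variables on $H$, take the entries of $\zeta$ and the coefficients of $\Pi(z,\sigma)$ in the basis of $\Lambda$, omitting the coefficient of $\beta^1$. As continuous variables, take the entries of $u$. These are rational affine coordinates on $H$. The equation of $H$ determines the omitted coefficient, which is an integer when the other integer variables are. So a point of $H$ is mixed integer exactly when $\Pi(z,\sigma)\in\Lambda$ and $\zeta\in\mathbb Z^h$.

The polytope $T$ is full-dimensional in $H$. It is the convex hull of the mixed integer points $(\Omega g,0)$ and $(0,(\Omega/\omega_l)e_l)$. Its interior lies in

$$L:=\{(z,\sigma,\zeta)\in H:\mu(z)>0,\ \sigma>0,\ \zeta>0\}.$$

The set $L$ has no mixed integer point. At such a point, the equation of $H$ would force $\zeta=\mathbf 1$ and $\mathbf 1^\top\Pi(z,\sigma)=1$. Step 2 would then give $\Pi(z,\sigma)=\beta^i$ for some $i$, and hence $\mu_i(z)=0$.

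Let $o\in\operatorname{int}T$ be the average of the listed points of $T$. Add a continuous variable $y$, and put

$$P:=\operatorname{conv}\big((T\times\{0\})\cup\{(o,1)\}\big)\subseteq H\times\mathbb R=\mathbb R^n.$$

The points of $P$ with $y>0$ lie over $\operatorname{int}T$. Hence $P_I=T\times\{0\}=P\cap\{y\le0\}$. All steps take polynomial time, since $D$ has polynomial encoding length and $h\le2e$. Below, we identify affine functions on $H$ with linear forms on the $n$-dimensional space of triples $(z,\sigma,\zeta)$.

*Step 4: proof of (i).* Take the $r$ forms defining an intermediate cone over $\mathbb F$, together with the coordinates of $b,c,d,\sigma,\zeta$. They form a basis $\ell_1,\dots,\ell_n$ of the linear forms. They are nonnegative on $T$, and $H\cap\{\ell>0\}\subseteq L$. The form defining $H$ is a positive combination of them, so we may rescale them to have sum $1$ on $H$.

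The functions $s_i:=\ell_i-\ell_i(o)y$ are nonnegative on $P$, and $\sum_is_i=1-y$. Together with $1$ they span all affine functions on $\mathbb R^n$, so $s$ is a basis. Since every $\ell_i(o)$ is positive, $Q(s)\cap\{y>0\}$ lies in the free set $L\times\mathbb R$. Thus $y\le0$ is valid on $Q(s)\cap\mathbb L$, and this one inequality completes the derivation.

*Step 5: proof of (ii).* The face $P_I$ and the direction of $y$ form a critical pair. The functions $\ell_\iota$ defining the corresponding free simplex do not depend on $y$. They are linearly independent forms over $\mathbb F$, and they are nonnegative on $\mathcal K$. Let $\mathcal C$ be the cone they generate.

We first show that $\mu_i\in\mathcal C$ for every $i$. Consider the image of the open cone $\{\ell>0\}$ under $(z,\sigma,\zeta)\mapsto(\Pi(z,\sigma),\zeta)$. It is an open convex cone. It misses $(\beta^i,\mathbf 1)$, because all preimages of that point are mixed integer points of $H$. So some linear form is positive on the image and nonpositive at $(\beta^i,\mathbf 1)$.

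This form is nonnegative on $\mu(K)\times\mathbb R^m_+\times\mathbb R^h_+$. The point $(\beta^i,\mathbf 1)$ lies in the relative interior of the facet of this cone defined by the $i$-th coordinate. The form is therefore a positive multiple of that coordinate. Thus $\mu_i>0$ on $\{\ell>0\}$, and Farkas' lemma gives $\mu_i\in\mathcal C$.

Next we show that $\lambda_j\in\mathcal C$. Dropping the index $j$, we have the identity

$$(\lambda+b)+(c+d)=(\lambda+c)+(b+d)$$

among four elements of $\mathcal C$. Since $\mathcal C$ is isomorphic to an orthant, it has the Riesz decomposition property: one solves a $2\times2$ transportation problem in each coordinate. This gives $\lambda',b',c',d'\in\mathcal C$ with the same four pairwise sums as $\lambda,b,c,d$ have in (2). With $\varphi:=\lambda'-\lambda$, these forms are

$$\lambda+\varphi,\qquad b-\varphi,\qquad c-\varphi,\qquad d+\varphi,$$

and all four are nonnegative on $\mathcal K$. At every generator of $\mathcal K$, one of $b,c$ vanishes and one of $\lambda,d$ vanishes. So $\varphi$ vanishes at every generator. Hence $\lambda=\lambda'\in\mathcal C$.

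Now write each $\lambda_j$ as a nonnegative combination of the $\ell_\iota$. The forms that occur vanish on the unit vectors of $b,c,d,\sigma,\zeta$, because $\lambda_j$ does. So they depend only on $u$. They are linearly independent, and the $\lambda_j$ span the dual of $\mathbb R^r$, so there are exactly $r$ of them. They define a simplicial cone over $\mathbb F$ that contains $U$ and lies in $W$. ∎

This completes the proof of Theorem 5.1.

### 5.3 Consequences

**Corollary 5.4.** *For every real algebraic number $\alpha$, there is a rational polytope that has a complete tableau derivation over $\mathbb Q(\alpha)$, but has no complete corner derivation over any subfield of $\mathbb R$ that omits $\alpha$.*

*Proof.* After dividing $\alpha$ by a positive integer, we may assume $|\alpha|<1$. Let $\sum_{i=0}^\nu f_iX^i$ be its minimal polynomial. Let $\Phi$ consist of the equations $x_{i+1}=x_1x_i$ for $1\le i<\nu$ and $\sum_if_ix_i=0$. Confine $x_1$ to a rational interval that isolates $\alpha$. The only solution is $(\alpha,\dots,\alpha^\nu)$, and Theorem 5.1 applies. ∎

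Recall that $\exists\mathbb R$ is the class of problems reducible in polynomial time to the existential theory of the reals. It contains NP.

**Corollary 5.5.**

*(i) Deciding whether a rational polytope, given by its vertices, has a complete tableau derivation over $\mathbb R$ is $\exists\mathbb R$-hard.*

*(ii) Deciding whether an integer polynomial has a rational zero reduces to deciding whether a rational polytope has a complete tableau derivation over $\mathbb Q$.*

*(iii) There are rational polytopes $P_\nu$, with vertex lists of size polynomial in $\nu$, that have complete tableau derivations over $\mathbb Q$, but every such derivation contains an inequality whose encoding length is exponential in $\nu$.*

*Proof.* (i) Solvability of equations $x=1$, $x+y=z$ and $xy=1$ with variables in $[\frac12,2]$ is $\exists\mathbb R$-complete [1]. Halving the variables gives a quadratic system.

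(ii) We use a standard device to bound the variables (see [24]). Let $\hat f(x,z)$ be the homogenization of $f$. The rational points of the ellipse $z^2+2v^2=1$ are dense in it, and none has $z=0$. So $f$ has a rational zero if and only if the equations $\hat f(x,z)=0$ and $z^2+2v^2=1$ have a rational solution with entries in $[-1,1]$. New variables for the monomials make this a quadratic system.

(iii) Take $x_1=\frac12$ and $x_{i+1}=x_i^2$, so that $x_\nu=2^{-2^{\nu-1}}$. Apply the proof of Proposition 4.1 to the critical pair in Step 5 above. There $d=0$, so the $\ell_\iota$ are positive multiples of members of the derivation, restricted to $y=0$.

By Step 5 and the proof of Proposition 5.2, one of them is proportional to row $*$ of $V(x)^{-1}$. Two entries of that row have ratio $x_\nu$. So $x_\nu$ is a ratio of two linear functions of the coefficients of one member, and these functions have polynomial size. That member must have exponential encoding length. ∎

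Proposition 5.2 also settles the question on intermediate simplices mentioned in the introduction.

**Corollary 5.6.** *The intermediate simplex problem is $\exists\mathbb R$-complete, and so is deciding whether the nonnegative rank of a nonnegative rational matrix equals its rank. For every real algebraic $\alpha$, both problems have rational instances that are solvable over a subfield $\mathbb F\subseteq\mathbb R$ exactly when $\alpha\in\mathbb F$.*

*Proof.* Membership in $\exists\mathbb R$ is immediate. For the first problem, intersect $U$ and $W$ with a rational hyperplane that meets every ray of $W$.

For the second, let the rows of $M_1$ be the inequalities of $W$, and let the columns of $M_2$ be the generators of $U$. Then $M_1M_2$ is nonnegative and has rank $r$. Its factorizations of inner dimension $r$ over $\mathbb F$ are the products $(M_1Z)(Z^{-1}M_2)$ with $Z\in\mathbb F^{r\times r}$ invertible. Both factors are nonnegative exactly when $Z\mathbb R^r_+$ is an intermediate cone. Now use the systems from Corollaries 5.4 and 5.5(i). ∎

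We close with an example that contrasts iterated sufficiency with sufficiency for a single relaxation.

**Example 5.1.** Apply Theorem 5.1 to the system $2x_1^2=1$, $0\le x_1\le1$. The rational program $\max\{y:(x,y)\in P\cap\mathbb L\}$ has optimal value $0$. Finitely many CGF cuts with coefficients in $\mathbb Q(\sqrt2)$ bring the linear programming bound down to $0$. After any finite sequence of rational corner cuts, the bound is still positive. This covers Gomory mixed integer cuts from tableau rows, and all rational multi-row intersection cuts and their liftings.

For a single relaxation, it is enough to generate the extreme inequalities, and the analysis in [22] centers on them. Here they are not enough. The mixed integer hull of a rational corner is a full-dimensional rational polyhedron [25]. So a procedure that adds only facets of such hulls, from bases of the current system, never leaves $\mathbb Q$. It cannot solve this program in finitely many steps, although a procedure that also uses weaker cuts can. ◊
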